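# A short proof of a non-asymptotic model selection theorem for the β-model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eli and Schweinberger proved that a statistic based on the degrees of a random graph identifies, with high probability, which of two well-separated β-models generated the graph. We give a short and self-contained proof of their theorem. Comparing the numerator and denominator of the error exponent with each other removes the combinatorial lemma, the splitting of sums and the case distinctions of the original proof. The same argument shows that their beta-min condition can be replaced by a weaker condition on Euclidean distance.

*Keywords:* β-model, random graph, model selection, beta-min condition, Hoeffding's inequality

## 1. Introduction

Network models often have one parameter per node, which places them outside the classical theory of model selection. The basic example is the β-model (Chatterjee et al., 2011). Its edge indicators $Y_{i,j}$, $1\le i<j\le N$, are independent Bernoulli variables with means $\sigma(\beta_i+\beta_j)$, where $\sigma(t)=e^t/(1+e^t)$ and $\beta\in\mathbb R^N$. Eli and Schweinberger (2024, Theorem 1) introduced a rule for choosing between two β-models, bounded its error probabilities, and gave a beta-min condition under which the bound is at most $1/N$.

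Their proof, the only one we know of, uses the inequality of Hoeffding (1963) to obtain an error bound $2\exp(-R^2/(2V))$. Here $R$ is the gap between the two means of the selection statistic and $V$ is a sum of squared coefficients. Most of the work lies in estimating $R$ from below and $V$ from above. Each estimate splits the pairs of nodes according to where the parameter vectors differ, and each treats the case of a single differing coordinate separately. The estimate of $R$ also needs an extremal lemma, which bounds the number of pairs whose parameter differences cancel.

We avoid both estimates. The mean value theorem gives $R\ge cV$ for an explicit $c>0$, so that $R^2/V\ge c^2V$. It is therefore enough to bound $V$ from *below*, and expanding a square does so regardless of cancellation.

The ingredients are known. The reduction to Hoeffding's inequality is that of Eli and Schweinberger (2024), and exponential error bounds for affine tests are studied in general by Juditsky and Nemirovski (2016). The closest precedent for our deterministic step is Hillar et al. (2013, Theorem 2.2 and Lemma 7.1). They apply the mean value theorem to expected-degree maps and compare the Jacobians with $(N-2)I+\mathbf 1\mathbf 1^\top$, which is the matrix of the quadratic form $V$. Related curvature bounds underlie the estimation results of Nandy and Bhattacharya (2023) and Vojnović and Wang (2026). Our contribution is to show that this standard estimate, together with a one-line comparison of separation conditions, proves the model selection theorem in full. Everything we use is proved in Section 4.

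## 2. Main results

Let $N\ge3$, let $D$ be the degree vector of a β-model random graph on $N$ nodes, and fix distinct $\beta^{(1)},\beta^{(2)}\in\mathbb R^N$. Write

$$x=\beta^{(1)}-\beta^{(2)},\qquad K_N=\{i: x_i\neq0\},\qquad L=\max\{\|\beta^{(1)}\|_\infty,\|\beta^{(2)}\|_\infty\}>0,$$

$$R=\big\langle E_{\beta^{(1)}}D-E_{\beta^{(2)}}D,\;x\big\rangle,\qquad V=\sum_{i<j}(x_i+x_j)^2 .$$

The selection rule compares the two scores

$$f_{i;j}(D)=\big\langle D,\beta^{(i)}\big\rangle-\frac12\big\langle E_{\beta^{(i)}}D,\;\beta^{(i)}-\beta^{(j)}\big\rangle,\qquad \{i,j\}=\{1,2\}.\tag{1}$$

The following theorem is due to Eli and Schweinberger (2024), who state it for $N\ge4$.

**Theorem 1.** *Each of* $\mathrm{pr}_{\beta^{(1)}}\{f_{1;2}(D)>f_{2;1}(D)\}$ *and* $\mathrm{pr}_{\beta^{(2)}}\{f_{2;1}(D)>f_{1;2}(D)\}$ *is at least*

$$1-2\exp\left(-\frac{R^2}{2V}\right).\tag{2}$$

*The quantity* (2) *is at least* $1-1/N$ *whenever*

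$$\frac{\sqrt{|K_N|}\;\delta}{2L\,(1+e^{2L})^2}>\sqrt{\frac{128\log(2N)}{N-2}}.\tag{3}$$

To define $\delta$, let $r(t)=t(e^t-1)$, which is positive for $t\ne0$, and put

$$\delta_1=\min_{i\in K_N}r(x_i),\qquad \delta_2=\min\{r(x_i+x_j): (i,j)\in K_N^2,\ x_i+x_j\neq0\}.$$

Then $\delta=\delta_1$ if $|K_N|=1$, and $\delta=\min\{\delta_1,\delta_2\}$ otherwise. Our proof uses only that $0<\delta\le\delta_1$.

The proof also yields a stronger statement, in terms of the constant

$$c=\sigma'(2L)=\frac{e^{2L}}{(1+e^{2L})^2}.$$

**Corollary 2.** *Both probabilities in Theorem 1 are at least*

$$1-\exp\left(-\frac{R^2}{2V}\right)\;\ge\;1-\exp\left(-\frac{(N-2)\,c^2\,\|x\|_2^2}{2}\right).$$

*The quantity* (2) *is at least* $1-1/N$ *whenever*

$$c\,\|x\|_2\ge\sqrt{\frac{2\log(2N)}{N-2}}.\tag{4}$$

*Condition* (3) *implies* (4), *and under* (3) *both probabilities exceed* $1-(2N)^{-64}$.

Condition (4) places no lower bound on the individual nonzero differences $x_i$ or on their pairwise sums. Like the original theorem, these results concern fixed parameter vectors, not vectors estimated from the observed graph.

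## 3. Numerical example

Conditions (3) and (4) can be far apart when parameter differences nearly cancel. Take $N=1000$ and $\beta^{(1)}=(-1/2,\dots,-1/2)$. Obtain $\beta^{(2)}$ by changing 20 coordinates to $-1$ and 20 others to $\epsilon\in(0,1/10]$. Then $L=1$, $|K_N|=40$ and $\delta\le r(-\epsilon)\le\epsilon^2$.

The left side of (3) is below $10^{-3}$ and the right side is above $0.9$, so (3) fails. On the other hand, $c>1/10$ and $\|x\|_2^2>10$. Hence (4) holds, and Corollary 2 bounds both error probabilities by $e^{-49}$, uniformly in $\epsilon$.

## 4. Appendix

The derivative $\sigma'(t)=1/(2+2\cosh t)$ is at most $1/4$ on $\mathbb R$ and at least $c$ on $[-2L,2L]$.

The only auxiliary result is the Bernoulli case of Hoeffding's inequality. The original proof cites it, and we include the standard argument for completeness.

**Lemma 3** (Hoeffding, 1963). *Let* $Y_1,\dots,Y_m$ *be independent Bernoulli variables with means in* $(0,1)$, *and let* $a_1,\dots,a_m\in\mathbb R$ *satisfy* $A=\sum_k a_k^2>0$. *For all* $t>0$,

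$$\mathrm{pr}\Big\{\sum_k a_k(Y_k-EY_k)\le-t\Big\}\le\exp(-2t^2/A).$$

*Proof.* If $EY_k=\sigma(\theta)$, then Taylor's theorem and $\sigma'\le1/4$ give, for all real $s$,

$$\log Ee^{s(Y_k-EY_k)}=\log(1+e^{\theta+s})-\log(1+e^\theta)-s\,\sigma(\theta)\le s^2/8.$$

By independence and Markov's inequality, the probability is at most $\exp(-\lambda t+\lambda^2A/8)$ for every $\lambda>0$. Take $\lambda=4t/A$. □

*Proof of Theorem 1.* Each edge adds one to the degrees of its two endpoints, so $\langle D,x\rangle=\sum_{i<j}(x_i+x_j)Y_{i,j}$. Taking expectations and applying the mean value theorem on $[-2L,2L]$, we obtain

$$R=\sum_{i<j}(x_i+x_j)\Big\{\sigma\big(\beta^{(1)}_i+\beta^{(1)}_j\big)-\sigma\big(\beta^{(2)}_i+\beta^{(2)}_j\big)\Big\}\ge cV.$$

Expanding the squares gives $V=(N-2)\|x\|_2^2+(\sum_i x_i)^2$. Thus $V$ and $R$ are positive, and

$$R^2/V\;\ge\;c^2V\;\ge\;(N-2)\,c^2\,\|x\|_2^2.\tag{5}$$

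By (1),

$$f_{1;2}(D)-f_{2;1}(D)=\frac R2+\sum_{i<j}(x_i+x_j)\big(Y_{i,j}-E_{\beta^{(1)}}Y_{i,j}\big),$$

so Lemma 3 with $t=R/2$ and $A=V$ yields

$$\mathrm{pr}_{\beta^{(1)}}\{f_{1;2}(D)\le f_{2;1}(D)\}\le\exp\big(-R^2/(2V)\big).\tag{6}$$

Exchanging the two models changes neither $R$ nor $V$. This proves the bound (2) for both probabilities.

Finally, $|x_i|\le2L$ implies $|e^{x_i}-1|\le2Le^{2L}$, so

$$0<\delta\le r(x_i)\le2Le^{2L}|x_i|\qquad\text{for all } i\in K_N.$$

Squaring and summing over $K_N$ gives $\sqrt{|K_N|}\,\delta\le2Le^{2L}\|x\|_2$, that is,

$$\frac{\sqrt{|K_N|}\;\delta}{2L\,(1+e^{2L})^2}\le c\,\|x\|_2.\tag{7}$$

Under (3), inequalities (5) and (7) give $R^2/(2V)>64\log(2N)$. Hence (2) exceeds $1-2(2N)^{-64}\ge1-1/N$. □

*Proof of Corollary 2.* The first claim follows from (5), (6) and the symmetry between the models. Under (4), inequality (5) gives $R^2/(2V)\ge\log(2N)$, which proves the second claim. By (7), condition (3) implies $(N-2)c^2\|x\|_2^2/2>64\log(2N)$, which proves the remaining claims. □
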